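# Decoupling Feedback from External Shocks in Systemic Tail Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large losses may cluster because they feed back on the system, or because the world outside it is changing. We show that the two causes can be separated from a single series of maxima, with no model for how the outside world evolves. The internal sources follow autoregressive conditional accelerated Fréchet (AcAF) dynamics, with distinct response rates and parameters in a known compact set. They compete with an external source that does not react to past losses and has its own unknown distribution on every date. We require only that these distributions have uniformly convergent power-law expansions, and mass bounded away from zero below the threshold of the expansion. Uniformly over all such environments, the number of internal sources is selected consistently. Their parameters, and the frequency of exceedances caused by each source, are estimated with error at most $n^{-1/2+C/\log\log n}$. Once the external class is wide enough, no estimator of the parameters improves on $n^{-1/2+c/\log\log n}$. The minimax rate is therefore $n^{-1/2+\Theta(1/\log\log n)}$. We also give a nonparametric identification theorem for feedback that saturates faster than any power.

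**Keywords:** Endogenous risk, competing risks, time-varying tail index, incidental parameters, minimax rate.

## 1 Introduction

A crisis can be produced inside a system or imposed on it from outside (Danielsson and Shin, 2003). In the first case, one large loss makes the next more likely. In the second, successive losses are large because they share an unobserved cause. The distinction matters for risk management, since interrupting the feedback helps only in the first case. It is also hard to make. Feller (1943) observed that contagion and heterogeneity can generate the same distribution, and the difficulty reappears in econometrics as the problem of state dependence (Heckman, 1981).

For series of maxima, Zhao, Zhang and Chen (2018) introduced the autoregressive conditional Fréchet model, whose scale and tail index respond to past maxima. Mao and Zhang (2018) instead treat the tail index as a latent stochastic process. Building on Cao and Zhang (2021), Ji, Li and Zhang (2021) proposed the AcAF model in order to split systemic risk into an internal ("endopathic") and an external ("exopathic") part. In that model both tail indices are functions of past maxima, and the labels are assigned by comparing two variances. Both sources are thus driven by feedback. The question that motivates the model is left open: if one source is driven by an unobserved outside process, can the internal mechanism still be recovered?

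Related questions have mostly been studied by restricting the outside process. For Hawkes processes it is taken to be constant, slowly varying or piecewise constant (Filimonov and Sornette, 2012; Koyama and Shinomoto, 2020; Sornette, 2026), and Wheatley, Wehrli and Sornette (2019) show that mistreating it creates spurious feedback. The classical identification theory of competing risks uses covariates and observed causes (Heckman and Honoré, 1989), and neither is available here. Extreme observations have been used against hidden confounding by Gnecco et al. (2021), Bodik and Pasche (2024), and Bodik and Thams (2026). That approach relies on an extreme cause having an extreme effect, whereas AcAF feedback is bounded. The ideas closest to our identification argument are identification at infinity (Chamberlain, 1986) and the use of an analytic selection function to extend an effect away from a bunching point (Caetano et al., 2025).

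We give the external source a different unknown distribution on every date. This is an incidental parameter problem in the sense of Neyman and Scott (1948), with one infinite-dimensional nuisance parameter per observation. The distributions must lie in a class $\mathcal H_M$ of laws with convergent power-law tails. The class contains the Fréchet laws with bounded location and scale and any tail index. Our contributions are the following.

First, feedback is identified nonparametrically above the threshold $M$, relative to its saturation level. This holds when the internal law also has a power-law expansion and the response to the last loss saturates faster than any power (Theorem 2.2).

Second, for AcAF internal sources with distinct response rates and parameters in a known compact set, one estimator selects the number of sources and attains the rate $n^{-1/2+C/\log\log n}$, uniformly over all environments (Theorem 3.1). The number may be zero, so this includes a consistent test for the presence of internal risk. The tail index paths and the frequency of exceedances due to each source follow at the same rate (Corollary 3.2).

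Third, for large $M$ the rate is optimal up to the constant $C$, at every parameter value with at least one internal source (Theorem 3.3). An unmodeled environment therefore costs more than any power of $\log n$ and less than any power of $n$. We know of no earlier result that recovers the feedback in a series of maxima when the external dynamics are unrestricted.

Section 2 presents the model and the identification theorem. Section 3 treats estimation, and Section 4 concludes. Proofs are in the Appendix.

## 2 The AcAF model in an external environment

### 2.1 Background and motivation

Consider how the distribution of tomorrow's loss depends on today's loss $q$. The dependence has two parts. The value $q$ is informative about the environment, and if tails are power laws, this part is built from powers $q^{-\lambda}$. The value $q$ also acts on the system, and in the AcAF model it acts through $e^{-dq}$. A function that decays faster than every power cannot be a convergent superposition of powers, so the two parts cannot cancel. The statistical problem is to measure how nearly they can.

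### 2.2 Model specification

We observe $Q_1,\dots,Q_{n+1}$, where
$$
Q_t=\max(Q_{1t},\dots,Q_{kt},X_t),\qquad Q_{jt}=\mu+\sigma_tY_{jt}^{1/\alpha_{jt}},
\tag{1}
$$
and the $Y_{jt}$ are i.i.d. unit Fréchet variables. Write $S_{0t}=-\log\sigma_t$ and $S_{jt}=\log\alpha_{jt}$ for $j\ge1$. These states evolve by
$$
S_{j,t+1}=a_j+b_jS_{jt}+\gamma_je^{-d_jQ_t},\qquad j=0,\dots,k.
\tag{2}
$$
The external shocks $X_t$ are independent of each other and of the $Y_{jt}$, and $X_t$ has an unknown distribution function $H_t$. We call the sequence $(H_t)$ the *environment*. Without $X_t$, the cases $k=1$ and $k=2$ are the models of Zhao, Zhang and Chen (2018) and Ji, Li and Zhang (2021).

Fix $A\ge2$ and an integer $\bar k\ge1$. For $1\le k\le\bar k$, let $\Theta_k$ be the set of $\theta=(\mu,(a_j,b_j,\gamma_j,d_j)_{j=0}^k)$ with
$$
|\mu|,|a_j|\le A,\quad 0\le b_j\le\bar b:=1-1/A,\quad 1/A\le\gamma_j,d_j\le A,\quad d_{j+1}-d_j\ge1/A\ \ (1\le j<k).
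$$
The last condition labels the sources. Let $\Theta_0$ be a single point, standing for $Q_t=X_t$, and let $\Theta=\bigcup_{k=0}^{\bar k}\Theta_k$. We set $|\theta-\theta'|=1$ when the numbers of sources differ. The initial states are unknown and satisfy $|S_{j1}|\le A$.

Fix $M\ge2A$. Let $\mathcal P$ be the space of functions on $[M,\infty)$ of the form
$$
f(q)=\int_{[0,\infty)}(q/M)^{-\lambda}\,\nu(d\lambda),
$$
where $\nu$ is a finite signed measure, and let $\|f\|_{\mathcal P}$ be the total variation of $\nu$. This is a Banach algebra. The function $f(Me^w)$ is holomorphic on $\operatorname{Re}w>0$ and bounded there by $\|f\|_{\mathcal P}$.

**Definition 2.1.** $\mathcal H_M$ is the class of distribution functions $H$ on $\mathbb R$ with $H(M)\ge1/M$ whose restriction to $[M,\infty)$ satisfies $\|H\|_{\mathcal P}\le M$.

Our only assumption on the environment is that $H_t\in\mathcal H_M$ for each $t$. The shape of $H_t$ below $M$ is free.

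**Remark 1.** The upper bounds below are uniform over deterministic sequences $(H_t)$. By conditioning, they hold for every random environment independent of the $Y_{jt}$, including nonstationary and long-memory ones. The $X_t$ are then only conditionally independent.

**Remark 2.** Here a source is internal if it reacts to past losses, and external if it does not. This differs from the labeling of Ji, Li and Zhang (2021), both of whose dynamic sources are internal in our sense.

### 2.3 The external source under a factor model setting

For $|m|<M$ and $\alpha>0$, the binomial series gives
$$
\|(q-m)^{-\alpha}\|_{\mathcal P}\le(M-|m|)^{-\alpha}.
\tag{3}
$$
Hence a Fréchet law with location $|m|\le M/4$, scale at most $M/2$ and any tail index has $\|H\|_{\mathcal P}\le e$ and $H(M)\ge1/e$. So $X_t$ may be the maximum of up to $\log M$ independent Fréchet sources, whose locations, scales and tail indices move arbitrarily within these bounds.

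Student, Burr and heavy-tailed generalized Pareto laws also have convergent power-law expansions. Let $X_t=\max_{i\le p}\{f_i(Z_t)+s_{it}\epsilon_{it}\}$, where the $\epsilon_{it}$ are independent, from these families, with parameters in compact sets. Suppose that $p$ is fixed, and that the factor terms $f_i(Z_t)$ and volatilities $s_{it}$ are exogenous and bounded. By (3), the conditional law of $X_t$ lies in $\mathcal H_M$ for large $M$. No limit in $p$ is needed. Taking $X_t=-A$ gives the model with no external source.

### 2.4 Identification

Identification does not depend on the parametric form (1)–(2). Call a *general model* any specification with a possibly random environment in $\mathcal H_M$ such that
$$
P\{Q_t\le x\mid Q_1,\dots,Q_{t-1},(H_s)\}=K_t(x\mid Q_1,\dots,Q_{t-1})\,H_t(x).
$$
Here $K_t$ is the conditional distribution function of the internal risk.

**Theorem 2.2 (Identification).** *Fix $t\ge1$ and $x\ge M$. Consider general models such that, for every history $h=(Q_1,\dots,Q_{t-1})$:*

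*(i) $K_t(\cdot\mid h)$ belongs to $\mathcal P$ and has a positive derivative on $(M,\infty)$;*

*(ii) $K_{t+1}(x\mid h,q)$ is continuous in $q>M$ and tends to a positive limit $K_{t+1}(x\mid h,\infty)$, with error $O(q^{-N})$ for every $N$.*

*If two such models give the same law to $(Q_1,\dots,Q_{t+1})$, then they have the same feedback ratio*
$$
K_{t+1}(x\mid h,q)\big/K_{t+1}(x\mid h,\infty)
$$
*for almost every $h$ and all $q>M$.*

Model (1)–(2) with $k\ge1$ satisfies (i) and (ii). Lemma A.3 shows that the feedback ratio then determines the internal distribution itself.

**Remark 3.** The convergent expansion in Definition 2.1 cannot be replaced by an asymptotic one, even with an exponentially small error. On $[1,\infty)$ let $h_0(x)=x^{-2}$ and $\phi(x)=1/x-1/2$. The Markov chain with initial density $h_0$ and transition density $h_0(x)\{1+e^{-q}\phi(x)\}$ is a pure feedback model satisfying (i) and (ii). Its joint density is also the average, over signs $z_1,\dots,z_n=\pm1$, of
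$$
\prod_{t=1}^{n+1}h_0(q_t)\{1+z_{t-1}\phi(q_t)\}\{1+z_te^{-q_t}\},\qquad z_0=z_{n+1}=0.
$$
After normalization this is a mixture of product laws, that is, a model with no feedback. Each of its conditional densities is a finite sum of powers times $1+O(e^{-q})$.

## 3 Parameter estimation

For $\vartheta\in\Theta$, run (2) on the data from zero initial states. Denote the resulting states by $S_{jt}(\vartheta)$, and compute from them
$$
\Lambda_{jt}(x;\vartheta)=\{\sigma_t/(x-\mu)\}^{\alpha_{jt}},\qquad \Lambda_t(x;\vartheta)=\sum_{j\ge1}\Lambda_{jt}(x;\vartheta).
$$
Let $\Lambda_{t+1}(x,q;\vartheta)$ be $\Lambda_{t+1}(x;\vartheta)$ with $Q_t$ replaced by $q$, and put
$$
\Gamma_t(x,q;\vartheta)=\Lambda_{t+1}(x,q;\vartheta)-\Lambda_{t+1}(x,\infty;\vartheta).
$$
This depends on the data only through $Q_1,\dots,Q_{t-1}$. For $\vartheta\in\Theta_0$ we set $\Lambda_t=\Gamma_t=0$. Without the argument $\vartheta$, all symbols refer to the true parameter and true initial states. In particular, $Q_t$ has conditional distribution function $F_t=K_tH_t$, where $K_t=e^{-\Lambda_t}$.

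Let $\Theta^{(n)}\subset\Theta$ be a finite set of size polynomial in $n$ that contains a $1/n$-net of each $\Theta_k$. Let $J=[2M+1,2M+2]$ and $J_n=\{2M+1+i/n:1\le i\le n\}$. For $\vartheta,\vartheta'\in\Theta^{(n)}$ and $x,y\in J_n$, define
$$
\hat G(q)=\frac1n\sum_{t=1}^nW_t\,\mathbf 1\{Q_t>q,\ Q_{t+1}\le x\}\,e^{\Lambda_{t+1}(x;\vartheta)},\qquad
W_t=\operatorname{sgn}\{\Gamma_t(x,y;\vartheta)-\Gamma_t(x,y;\vartheta')\}.
\tag{4}
$$
At the true parameter, the exponential weight cancels the internal risk at time $t+1$. What remains is close to an element of $\mathcal P$, whatever the environment. We therefore use the criterion
$$
\mathcal C_n(\vartheta)=\max_{\vartheta',x,y}\ \inf_{\|f\|_{\mathcal P}\le n}\ \sup_{q>2M}|\hat G(q)-f(q)|.
$$
Among the $\vartheta\in\Theta^{(n)}$ with $\mathcal C_n(\vartheta)\le\eta_n:=n^{-1/2}\log n$, let $\hat\theta$ be one with the fewest sources, and let $\hat k$ be that number. Ties, and the case where no $\vartheta$ qualifies, are settled by a fixed rule.

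**Theorem 3.1 (Nearly parametric decoupling).** *There is $C=C(A,\bar k,M)$ such that, with $\varepsilon_n=n^{-1/2+C/\log\log n}$,*
$$
\sup P\{\hat k\ne k\ \text{ or }\ |\hat\theta-\theta|>\varepsilon_n\}\longrightarrow0 .
$$
*The supremum is over all $\theta\in\Theta$, all initial states in $[-A,A]$, and all sequences $(H_t)$ in $\mathcal H_M$.*

The source of a loss is never observed. The next result nevertheless counts the losses due to each source.

**Corollary 3.2 (Attribution).** *Fix $x>A$. In the setting of Theorem 3.1 there is a constant $C'$ such that the following hold with probability tending uniformly to one.*

*(a) If $k\ge1$, then $|S_{jt}(\hat\theta)-S_{jt}|\le C'(\varepsilon_n+\bar b^{\,t})$ for all $0\le j\le k$ and $t\le n$.*

*(b) For $1\le j\le k$,*
$$
\Big|\frac1n\#\{t\le n:Q_t=Q_{jt}>x\}-\frac1n\sum_{t=1}^n\Lambda_{jt}(x\vee Q_t;\hat\theta)\Big|\le C'\varepsilon_n .
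$$
*The frequency of exceedances of $x$ caused by the external source follows by subtraction.*

*(c) The average loss distribution that would prevail without the internal sources satisfies*
$$
\Big|\frac1n\sum_{t=1}^nH_t(x)-\frac1n\sum_{t=1}^n\mathbf 1\{Q_t\le x\}e^{\Lambda_t(x;\hat\theta)}\Big|\le C'\varepsilon_n .
$$

With no external source, Ji, Li and Zhang (2021) obtain the rate $n^{-1/2}$. The extra factor in Theorem 3.1 cannot be removed.

**Theorem 3.3 (Optimality).** *There are $M_0$, $c>0$ and a Pareto law $H$, depending only on $A$ and $\bar k$, such that the following holds for $M\ge M_0$. Fix $k\ge1$, $\theta\in\Theta_k$ and the initial states. Let $\tilde\theta\in\Theta_k$ differ from $\theta$ only in the feedback strength $\gamma_1$, by an amount $\delta$ with*
$$
|\delta|\le\delta_n:=n^{-1/2+c/\log\log n}.
$$
*Then $H\in\mathcal H_M$, and there is a random environment in $\mathcal H_M$ such that the total variation distance between the following two laws of $(Q_1,\dots,Q_{n+1})$ tends to zero:*

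- *the law under $\theta$ and this random environment;*
- *the law under $\tilde\theta$ and $H_t\equiv H$.*

*Consequently,*
$$
\liminf_{n\to\infty}\ \inf_{T_n}\ \sup P\{|T_n-\theta|\ge\delta_n/2\}\ge1/2,
$$
*where the infimum is over all estimators and the supremum is that of Theorem 3.1.*

## 4 Conclusion

For AcAF internal sources and an exogenous environment in $\mathcal H_M$, one series of maxima reveals how many internal sources there are, how they respond to losses, and how many exceedances each has caused. For large $M$, the minimax rate for the internal parameters is $n^{-1/2+\Theta(1/\log\log n)}$.

These results are asymptotic. The estimator is designed to establish the rate, and we make no claim about its behavior at the sample sizes of current applications. The constants $c$ and $C$ are not matched. The lower bound concerns the whole class $\mathcal H_M$, and we do not know whether it persists when every $H_t$ is exactly Fréchet.

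## Appendix

Below, $c$ and $C$ are positive constants that depend only on $A,\bar k,M$ and may change from line to line. Inequalities involving $n$ are for large $n$. We use the maximum principle for subharmonic functions bounded above, which permits finitely many exceptional boundary points (Ransford, 1995, Section 3.6). Harmonic measure is a standard tool for the stability of analytic continuation; see Trefethen (2020).

### A.1 Separating power laws from exponential decay

**Lemma A.1.** *Let $g$ be holomorphic on $\operatorname{Re}z>0$, with $|g|\le1$ there and $|g|\le\epsilon\le1$ on $[R,\infty)$. Then $|g(z)|\le\epsilon^{\operatorname{Re}z/(3R)}$ whenever $\operatorname{Re}z>0$ and $|z|\le R/2$.*

*Proof.* The map $\zeta\mapsto R\sin\zeta$ sends the strip $0<\operatorname{Re}\zeta<\pi/2$ onto the half-plane slit along $[R,\infty)$. The maximum principle gives $|g(R\sin\zeta)|\le\epsilon^{(2/\pi)\operatorname{Re}\zeta}$. If $|\sin\zeta|\le1/2$, then $\cosh(\operatorname{Im}\zeta)\le\sqrt5/2$. Hence $\operatorname{Re}\sin\zeta\le(\sqrt5/2)\operatorname{Re}\zeta\le3\cdot(2/\pi)\operatorname{Re}\zeta$. ∎

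**Proof of Theorem 2.2.** Fix $h$ and write $K(q)=K_{t+1}(x\mid h,q)$. Averaging over the conditional law of the environment given $h$, we find for $q>M$ that
$$
P(Q_t\in dq,\ Q_{t+1}\le x\mid h)=K(q)g'(q)\,dq,\qquad g(q)=K_t(q\mid h)\,E\{H_{t+1}(x)H_t(q)\mid h\}.
$$
Here $0\le g\le1$, $g'>0$, and $g(Me^w)$ is bounded and holomorphic on $\operatorname{Re}w>0$.

Mark the second model with tildes. For almost every $h$ we have $Kg'=\tilde K\tilde g'$ on $(M,\infty)$. The function $f=K(\infty)g-\tilde K(\infty)\tilde g$ then satisfies
$$
f'=\{K(\infty)-K\}g'-\{\tilde K(\infty)-\tilde K\}\tilde g'.
$$
By (ii), $f(q)-f(\infty)=O(q^{-N})$ for every $N$. Apply Lemma A.1 to a constant multiple of $f(Me^w)-f(\infty)$, and let $R\to\infty$ and then $N\to\infty$. This shows that $f$ is constant, so $K(\infty)g'=\tilde K(\infty)\tilde g'$. Dividing $Kg'=\tilde K\tilde g'$ by this identity proves the theorem. ∎

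The next lemma is the source of the rate.

**Lemma A.2.** *Fix $\kappa\in(0,1)$, and let $\Delta\le1$. Suppose that $\|f\|_{\mathcal P}\le1$, that $r$ is holomorphic on $\operatorname{Re}q>2M$, and that*
$$
|r(q)|\le\Delta e^{-\operatorname{Re}q/A},\qquad |r'(y)|\ge\kappa\Delta\ \text{ for some }y\in J,\qquad \sup_{q>2M}|f(q)-r(q)|\le\eta .
$$
*If $N=\log(1/\eta)$ is large enough, then $\log(\Delta/\eta)\le C_\kappa N/\log N$.*

*Proof.* Put $T=\log(\Delta/\eta)\le N$. We may assume $T\ge N/\log N$. Let $\varphi(w)=f(2Me^w)/2$ and $L=\log\{AT/(2M)\}$, so that $L\ge\frac12\log N$. Then $|\varphi|\le1$ on $\operatorname{Re}w\ge0$, $|\varphi|\le\Delta$ on $(0,\infty)$, and $|\varphi|\le\eta$ on $[L,\infty)$. The maximum principle in the first and fourth quadrants gives
$$
\log|\varphi(w)|\le\log\Delta+\frac{2N}\pi|\arg w|-T\Big\{1-\frac1\pi|\arg(w^2-L^2)|\Big\}.
\tag{5}
$$
Indeed, the right side is bounded and harmonic in each quadrant. It equals $\log\Delta$ on $(0,L)$, $\log\eta$ on $(L,\infty)$, and $T\ge0$ on the imaginary axis.

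Fix a constant $D\ge1$, to be chosen below, and take a real $w_0\in[L-D,L]$. On the circle $|w-w_0|=2D$ we have $|\arg w|\le4D/L$, and the expression in braces is nonnegative. On at least one third of the circle $\operatorname{Re}w\ge L$. There $|\arg(w-L)|\le\pi/2$ and $|\arg(w+L)|\le\pi/4$, so the expression in braces is at least $1/4$. Averaging (5) over the circle gives
$$
\log|\varphi(w_0)|\le\log\Delta+3DN/L-T/12 .
$$
Since $|r|\le|f|+\eta$, and $|r(q)|\le\eta$ for $q\ge AT$, it follows that
$$
|r(q)|\le\Delta\epsilon\quad\text{for }q\ge R:=e^{-D}AT,\qquad\text{where }\epsilon=3\exp(3DN/L-T/12).
$$

Apply Lemma A.1 to $r(2M+z)/\Delta$. On the disc of radius $1/2$ about $y$ we get $|r|\le\Delta(\epsilon\wedge1)^{1/(6R)}$. Cauchy's estimate yields $\kappa\le2(\epsilon\wedge1)^{1/(6R)}$, and so
$$
T/12\le\log3+3DN/L+6Ae^{-D}\log(2/\kappa)\,T .
$$
Choose $D$ so that the last term is at most $T/24$. Then $T\le C_\kappa N/\log N$. ∎

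### A.2 Proofs of Theorem 3.1 and Corollary 3.2

For $v=(\mu,(m_j,\gamma_j,d_j)_{j=0}^k)$, put
$$
s(q)=m_0+\gamma_0e^{-d_0q},\qquad\alpha_j(q)=\exp(m_j+\gamma_je^{-d_jq}),\qquad z=\log(x-\mu),
$$
$$
\Gamma(x,q;v)=\sum_{j=1}^k\Big[e^{-\alpha_j(q)\{z+s(q)\}}-e^{-\alpha_j(\infty)\{z+s(\infty)\}}\Big].
$$
Then $\Gamma_t(\cdot,\cdot;\vartheta)=\Gamma(\cdot,\cdot;v_t(\vartheta))$, where $v_t(\vartheta)$ has entries $m_j=a_j+b_jS_{jt}(\vartheta)$.

**Lemma A.3.** *Let $v,v'$ range over vectors with $|m_j|\le C$ whose other entries are constrained as in $\Theta$. Set $|v-v'|=1$ if the numbers of sources differ. Then*
$$
\|\Gamma(\cdot,\cdot;v)-\Gamma(\cdot,\cdot;v')\|_{L^1(J^2)}\ge c|v-v'|.
$$

*Proof.* The map $v\mapsto\Gamma$ is continuously differentiable near a compact set. It therefore suffices to show that the map and its differential are injective. By analyticity, identities on $J^2$ extend to all real $q$ and all $x$ above the location parameters.

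Each $\alpha_j(q)-\alpha_j(\infty)$ is asymptotic to a positive multiple of $e^{-d_jq}$. Hence no $\alpha_j$ is constant, and no two differ by a constant. For all $q$ outside a countable set, the $2k$ numbers $\alpha_j(q)$ and $\alpha_j(q)+1$ are thus distinct and avoid any given finite set. Call such $q$ generic.

Suppose $\Gamma(\cdot,\cdot;v)=\Gamma(\cdot,\cdot;v')$ and $k\ge1$. For generic $q$, $|\Gamma|\to\infty$ as $x\downarrow\mu$. So $v'$ also has at least one source, and $\mu=\mu'$. Exponentials in $z$ are linearly independent. For generic $q$, the exponents $\alpha_j(q)$ and their coefficients $e^{-\alpha_j(q)s(q)}$ therefore agree for $v$ and $v'$, up to order. By analyticity in $q$, the functions $\alpha_j$ agree up to order and the functions $s$ agree. The ordering of the $d_j$ gives $v=v'$.

A directional derivative of $\Gamma$, marked by dots, equals
$$
\sum_je^{-\alpha_j(z+s)}\{-\dot\alpha_j(z+s)-\alpha_j\dot s+\alpha_j\dot\mu e^{-z}\}
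$$
minus the same expression at $q=\infty$. Suppose it vanishes. Linear independence of the functions $e^{-\lambda z}$ and $ze^{-\lambda z}$ gives $\dot\mu=\dot\alpha_j(q)=\dot s(q)=0$ for generic $q$. Thus $\dot m_j+(\dot\gamma_j-\gamma_j\dot d_jq)e^{-d_jq}\equiv0$ for every $j\ge0$, and so $\dot v=0$. ∎

**Proof of Theorem 3.1.** Let $\mathcal F_t$ be generated by all shocks up to time $t$. Let $\theta_n\in\Theta^{(n)}\cap\Theta_k$ be within $1/n$ of $\theta$. In (4) we need only consider $\vartheta$ with at most $k$ sources, while $\vartheta'$ is arbitrary.

*Step 1: elementary bounds.* If $k\ge1$, then $Q_t\ge-A$, so all true and filtered states are bounded. Since (2) is a contraction,
$$
|S_{jt}(\vartheta)-S_{jt}|\le C(|\vartheta-\theta|+\bar b^{\,t}),\qquad\vartheta\in\Theta_k.
\tag{6}
$$
By (3), $\|F_t\|_{\mathcal P}\le C$. The density $p_t=F_t'$ thus extends holomorphically, with
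$$
|p_t(q)|\le C/|q|\qquad(\operatorname{Re}q\ge2M).
\tag{7}
$$
If $k\ge1$, then also $p_t\ge K_t'H_t\ge c$ on $J$.

For $x\in J$, the function $\Gamma(x,q;v)$ is smooth in $v$ and entire in the variables $e^{-d_jq}$, and it vanishes when these variables vanish. Moreover,
$$
|e^{-dq}-e^{-d'q}|\le|d-d'|\,|q|\,e^{-\operatorname{Re}q/A}\qquad(d,d'\ge1/A,\ \operatorname{Re}q\ge0).
$$
So $\Gamma_t(x,q;\vartheta)$ and $\Gamma_t(x,q)$ are bounded on $\operatorname{Re}q\ge2M$, and there
$$
|\Gamma_t(x,q;\vartheta)-\Gamma_t(x,q)|\le C(|\vartheta-\theta|+\bar b^{\,t})\,|q|\,e^{-\operatorname{Re}q/A}.
\tag{8}
$$

*Step 2: concentration.* Let $G(q)$ be (4) with its $t$-th summand replaced by its conditional mean given $\mathcal F_{t-1}$. The summands are bounded, and the $t$-th is $\mathcal F_{t+1}$-measurable. Apply Azuma's inequality to odd and even $t$ separately. For fixed arguments, $|\hat G(q)-G(q)|\le n^{-1/2}(\log n)^{2/3}$ except with probability at most $4\exp\{-c(\log n)^{4/3}\}$.

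To make this uniform in $q$, consider the deterministic, finite, atomless measure
$$
\varpi(dq)=q^{-1-c}\,dq+\frac1n\sum_{t\le n}H_t(dq)\quad\text{on }(2M,\infty).
$$
For small $c$, every interval $I\subset(2M,\infty)$ satisfies $n^{-1}\sum_tP(Q_t\in I\mid\mathcal F_{t-1})\le C\varpi(I)$. Split $(2M,\infty)$ into $n$ intervals of equal $\varpi$-mass. On each, $G$ varies by at most $C/n$, and $\hat G$ varies by at most $C$ times the empirical frequency of the interval. That frequency is again controlled by Azuma's inequality. A union bound over polynomially many events gives, with probability tending uniformly to one,
$$
\max_{\vartheta,\vartheta',x,y}\ \sup_{q>2M}|\hat G(q)-G(q)|\le\eta_n/2.
\tag{9}
$$

If $k\ge1$, the bound $p_t\ge c$ on $J$ gives $\operatorname{Var}\{S_{j,t+1}(\theta_n)\mid\mathcal F_{t-1}\}\ge c$. Apply Azuma's inequality to these states and to their squares. With probability tending uniformly to one, the sample variance of $(S_{jt}(\theta_n))_{t\le n}$ is at least $c$ for every $j$. As the states are bounded, this implies
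$$
\frac1n\sum_{t\le n}|a+bS_{jt}(\theta_n)|\ge c(|a|+|b|)\qquad\text{for all real }a,b.
\tag{10}
$$
From now on we work on the event where (9) holds and, if $k\ge1$, where (10) holds.

*Step 3: decomposition.* Put $\rho_t(q)=\exp\{\Lambda_{t+1}(x,q;\vartheta)-\Lambda_{t+1}(x,q)\}$. Conditioning first on $\mathcal F_t$ and then on $\mathcal F_{t-1}$ shows that $G=g+r$, where
$$
g(q)=\frac1n\sum_tW_tH_{t+1}(x)\rho_t(\infty)\{1-F_t(q)\},
$$
$$
r(q)=\frac1n\sum_tW_tH_{t+1}(x)\int_q^\infty\{\rho_t(z)-\rho_t(\infty)\}p_t(z)\,dz .
$$
We have $\|g\|_{\mathcal P}\le C$. Also $\rho_t(z)/\rho_t(\infty)=\exp\{\Gamma_t(x,z;\vartheta)-\Gamma_t(x,z)\}$. Integrating along horizontal rays and using (7) and (8), we see that $r$ is holomorphic on $\operatorname{Re}q>2M$, with
$$
|r(q)|\le C\Delta_\vartheta e^{-\operatorname{Re}q/A},\qquad\Delta_\vartheta=|\vartheta-\theta|+1/n.
\tag{11}
$$
Together with (9), this gives $\mathcal C_n(\theta_n)\le\eta_n$. Hence $\hat k\le k$ and $\mathcal C_n(\hat\theta)\le\eta_n$. If $k=0$, the proof is complete. Assume now that $k\ge1$.

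*Step 4: a lower bound for $r'$.* Take $\vartheta=\hat\theta$ and $\vartheta'=\theta_n$, and put $D_t=\Gamma_t(\cdot,\cdot;\hat\theta)-\Gamma_t(\cdot,\cdot;\theta_n)$. Then $W_t=\operatorname{sgn}D_t(x,y)$. By (8) applied to $\theta_n$,
$$
-r'(y)=\frac1n\sum_tW_tH_{t+1}(x)\rho_t(\infty)p_t(y)\{e^{D_t(x,y)}-1\}+O(1/n)\ \ge\ \frac cn\sum_t|D_t(x,y)|-\frac Cn .
$$
Average over $(x,y)\in J_n^2$. The $D_t$ are uniformly Lipschitz on $J^2$, so Lemma A.3 provides a pair $(x,y)$ with
$$
|r'(y)|\ge c\bar e-C/n,\qquad\text{where }\bar e=\frac1n\sum_t|v_t(\hat\theta)-v_t(\theta_n)|.
$$

We claim that $\bar e\ge c|\hat\theta-\theta_n|$. If $\hat k\ne k$, both $\bar e$ and $|\hat\theta-\theta_n|$ equal $1$. Otherwise the entries $\mu,\gamma_j,d_j$ of $\hat\theta$ and $\theta_n$ differ by at most $\bar e$. Since $S_{j,t+1}=m_j+\gamma_je^{-d_jQ_t}$, with $m_j$ the entry of $v_t$, we obtain
$$
\frac1n\sum_{t\le n}|S_{jt}(\hat\theta)-S_{jt}(\theta_n)|\le C\bar e .
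$$
Let $a$ and $b$ be the differences between the entries $a_j$ and $b_j$ of $\hat\theta$ and $\theta_n$. The formula $m_j=a_j+b_jS_{jt}$ now gives $n^{-1}\sum_t|a+bS_{jt}(\theta_n)|\le C\bar e$. The claim follows from (10).

*Step 5: conclusion.* If $\Delta_{\hat\theta}\le n^{-1/2}$, there is nothing to prove. Otherwise Step 4 gives $|r'(y)|\ge c\Delta_{\hat\theta}$. Since $\mathcal C_n(\hat\theta)\le\eta_n$, (9) provides $f$ with $\|f-g\|_{\mathcal P}\le2n$ and $\sup_{q>2M}|(f-g)-r|\le3\eta_n$. Apply Lemma A.2 to $(f-g)/(2n)$ and $r/(2n)$, using (11). Here $N\asymp\log n$, so
$$
\Delta_{\hat\theta}\le C\eta_n\exp(C\log n/\log\log n).
$$
After enlarging $C$, this is at most $\varepsilon_n$. It is also less than $1$, so $\hat k=k$. ∎

**Proof of Corollary 3.2.** Part (a) is (6). By Fubini's theorem,
$$
P(Q_t=Q_{jt}>x\mid\mathcal F_{t-1})=-\int_x^\infty F_t(y)\Lambda_{jt}'(y)\,dy=E\{\Lambda_{jt}(x\vee Q_t)\mid\mathcal F_{t-1}\}.
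$$
Also $E[\mathbf 1\{Q_t\le x\}e^{\Lambda_t(x)}\mid\mathcal F_{t-1}]=H_t(x)$. Azuma's inequality gives (b) and (c) with the true $\Lambda_{jt}$. The function $\Lambda_{jt}(y)$ is Lipschitz in $\mu$ and the states, uniformly in $y\ge x$. By (a), replacing it with its estimate costs $O(\varepsilon_n)$. Ties between sources have probability zero, which justifies the subtraction in (b). ∎

### A.3 Proof of Theorem 3.3

We construct an environment that imitates a change in $\gamma_1$. We first express the score of $\gamma_1$ as the conditional mean of a function of the external shocks. We then approximate that function by products of power laws.

In this subsection, constants depend only on $A$ and $\bar k$. Let $q_*$ be a large constant, to be chosen in Step 3. Measure all losses on the scale $u=\log(q/q_*)$. Let
$$
H(u)=1-e^{-\tau u}\quad(u\ge0),\qquad\tau=\tfrac12e^{-A-A^2}.
$$
Now $\mathcal P$ denotes the functions $\int e^{-\lambda u}\nu(d\lambda)$ on $[0,\infty)$. The operator $If(u)=\int_0^uf\,dH$ has norm at most $1$ for the supremum norm and at most $2$ on $\mathcal P$.

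Let $P$ and $\tilde P$ be the laws under $\theta$ and $\tilde\theta$ when $H_t\equiv H$. Tildes mark quantities computed under $\tilde\theta$. We may assume $\delta\ne0$.

*Step 1: an algebra of functions.* Fix $\chi\in(1,2)$ with $\chi^2\bar b<1$, and a large absolute constant $B$. An *atom of length $l$ and grade $m$* is a function $\prod_{i=0}^lf_i(u_i)$, with $f_i\in\mathcal P$, such that
$$
\prod_i\|f_i\|_\infty\le1,\qquad\prod_i\|f_i\|_{\mathcal P}\le(m+1)^{Bm}.
$$
For a function $F$ of $(u_0,u_1,\dots)$, let $\|F\|$ be the infimum of $\sum|c_\iota|\chi^{2l_\iota+m_\iota}$ over all representations of $F$ as a series of atoms with coefficients $c_\iota$, lengths $l_\iota$ and grades $m_\iota$. A product of two atoms is an atom whose length is the larger length and whose grade is the sum of the grades. So $\|\cdot\|$ is a Banach algebra norm, and it dominates the supremum norm.

**Lemma A.4.** *If $B$ is large enough, then for $\lambda>0$, integers $l\ge1$, and $\kappa\ge3$,*
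$$
\|u_0^le^{-\lambda u_0}\|\le(Cl/\lambda)^l,\qquad\|\exp(-\kappa e^{u_0})\|\le C(\chi/e)^\kappa .
$$

*Proof.* Suppose $f$ has approximants $P_0=0,P_1,P_2,\dots$ in $\mathcal P$ with
$$
\|f-P_m\|_\infty\le e^{-m},\qquad\|P_m\|_{\mathcal P}\le(m+1)^{C_0m},
$$
where $C_0$ is an absolute constant. If $B\ge C_0+3$, then $P_m-P_{m-1}$ is $4e^{-m}$ times an atom of grade $m$. Hence $\|f\|\le4\sum(\chi/e)^m$, where the sum is over those $m$ with $P_m\ne P_{m-1}$.

For $f=ue^{-u}$, take $P_m=e^m(e^{-u}-e^{-(1+e^{-m})u})$ for $m\ge1$. The norm is invariant under dilations of $u$, and $u^le^{-\lambda u}=(l/\lambda)^lf(\lambda u/l)^l$. This proves the first bound.

For $f=\exp(-\kappa e^u)$, take $P_m=0$ when $m\le\kappa$. When $m>\kappa$, put $L=\log m$. Define $g(v)=\exp(-\kappa v^{-L})$ on $(0,1]$ and $g=0$ on $[-1,0]$. On the disc $|w-v|\le v/(10L)$ we have $\operatorname{Re}w^{-L}\ge v^{-L}/2$. Cauchy's estimates show that $g$ is smooth and that
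$$
|g^{(m)}(v)|\le m!\,(10L)^m\,v^{-m}\exp(-v^{-L})\le(10e\,mL)^m,
$$
because $\sup_{z>0}z^{m/L}e^{-z}\le m^{m/L}=e^m$.

By Jackson's theorem (Cheney, 1966, Chapter 4), for $N\ge2m$ some polynomial $p$ of degree at most $N$ satisfies $\|g-p\|_\infty\le(\pi/N)^m\|g^{(m)}\|_\infty$ on $[-1,1]$. With $N=\lceil10\pi e^2mL\rceil$, the error is at most $e^{-m}$. Since $|p|\le2$, its Chebyshev coefficients are at most $4$ in absolute value. The absolute values of its monomial coefficients thus sum to at most $6\cdot3^N$. Take $P_m(u)=p(e^{-u/L})$. ∎

*Step 2: the model lies in the algebra.* At time $t$, let $u_0$ be the argument of $\Lambda_t$, and let $u_i$ stand for $Q_{t-i}$. Define
$$
\ell_t=-\frac{\partial_{u_0}\Lambda_t}{H'(u_0)},\qquad w_t=\ell_tH(u_0).
$$
Under $P$, the conditional law of $Q_t$ is $d(K_tH)=K_t(1+w_t)\,dH$.

Iterating (2) gives
$$
S_{jt}=\bar S_{jt}+\gamma_j\sum_{i=1}^{t-1}b_j^{i-1}\exp(-d_jq_*e^{u_i}),
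$$
where $\bar S_{jt}$ is a constant with $|\bar S_{jt}|\le A+A^2$. By Lemma A.4 and $\chi^2\bar b<1$, the last term has norm $O(e^{-cq_*})$. Hence $\alpha_{jt}=\bar\alpha+\alpha^\circ$, with a bounded constant $\bar\alpha\ge2\tau$ and $\|\alpha^\circ\|=O(e^{-cq_*})$. Now
$$
e^{\tau u_0}\Lambda_{jt}=\exp\Big[-\alpha_{jt}\Big\{S_{0t}+\log q_*+\log\Big(1-\frac{\mu e^{-u_0}}{q_*}\Big)\Big\}\Big]\ \sum_{l\ge0}\frac{(-\alpha^\circ)^l}{l!}u_0^le^{-(\bar\alpha-\tau)u_0}.
$$
The first factor has norm $O(q_*^{-2\tau})$. The series has bounded norm for large $q_*$, by Lemma A.4. Also
$$
\ell_t=\tau^{-1}(1-\mu e^{-u_0}/q_*)^{-1}\sum_j\alpha_{jt}e^{\tau u_0}\Lambda_{jt}.
$$
Therefore, uniformly in $t$ and $\theta$,
$$
\|\Lambda_t\|+\|\ell_t\|+\|w_t\|\to0\qquad\text{as }q_*\to\infty.
\tag{12}
$$

Replace $\gamma_1$ by $\gamma_1+\delta$. The same estimates hold in the Banach algebra of power series $\sum F_i\delta^i$ with norm $\sum\|F_i\|$. It follows that the function $\xi_{t,0}$ defined by
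$$
1+\delta\xi_{t,0}=\frac{d(H\tilde K_t/K_t)}{dH}=\frac{\tilde K_t}{K_t}(1+\tilde w_t-w_t)
$$
satisfies $\|\xi_{t,0}\|\le C$ for $|\delta|\le1$. The function $H\tilde K_t/K_t$ equals $0$ at $u_0=0$ and tends to $1$, so $\int\xi_{t,0}\,dH(u_0)=0$.

*Step 3: removing the dependence on past losses.* Let $Q$ denote the whole sample. Under $P$, the law of $(X_t,Q_t)$ given $\mathcal F_{t-1}$ depends only on $Q_1,\dots,Q_{t-1}$. Hence the $X_t$ are conditionally independent given $Q$. Since $E[\psi(X_t)\mathbf 1\{Q_t\le u\}\mid\mathcal F_{t-1}]=K_t(u)I\psi(u)$, we have
$$
E\{\psi(X_t)\mid Q\}=\frac{d(K_tI\psi)}{d(K_tH)}(Q_t).
\tag{13}
$$
Write the one-step likelihood ratio $d(\tilde K_tH)/d(K_tH)$, evaluated at $Q_t$, as $1+\delta s_t$. By (13),
$$
E\{\xi_{t,0}(X_t,Q_{t-1},\dots,Q_1)\mid Q\}=s_t .
$$
In particular $|s_t|\le C$. The $s_t$ are martingale differences under $P$.

Next define
$$
R_tg=\frac d{dH}\Big[K_t^{-1}I\{gK_t(1+w_t)\}\Big]=g+w_tg-\ell_tK_t^{-1}I\{gK_t(1+w_t)\}.
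$$
Then $R_t1=1$, and (13) gives $E\{R_tg(X_t)\mid Q\}=g(Q_t)$. Let $R^{(i)}$ be $R_{t-i}$ acting on the variable $u_i$, with its coefficients evaluated at $(u_i,u_{i+1},\dots)$. Put
$$
\xi_t=R^{(t-1)}\cdots R^{(1)}\xi_{t,0}.
$$
Applying $R^{(i)}$ allows the argument $Q_{t-i}$ to be replaced by $X_{t-i}$ without changing the conditional mean given $Q$. None of these operators involves $u_0$. Thus
$$
E\{\xi_t(X_t,\dots,X_1)\mid Q\}=s_t,\qquad\int\xi_t\,dH(u_0)=0.
\tag{14}
$$

To bound $\xi_t$, use (12) to fix $q_*$ so large that, for all $t$,
$$
1+\|w_t\|+2\|\ell_tK_t^{-1}\|\,\|K_t(1+w_t)\|\le\chi .
\tag{15}
$$
Let $\|\cdot\|_i$ be defined like $\|\cdot\|$, but with weights $\chi^{2l-\min(i,l)+m}$. We claim that $\|R^{(i)}F\|_i\le\|F\|_{i-1}$. It suffices to consider single atoms.

An atom of length $l<i$ is fixed by $R^{(i)}$, and it has the same weight in both norms. An atom of length $l\ge i$ has its weight reduced by the factor $\chi$. Multiplying it by an atom of length $l'$ and grade $m'$ in the variables $(u_i,u_{i+1},\dots)$ raises its length by at most $l'$. Its weight therefore grows by a factor of at most $\chi^{2l'+m'}$. The operator $I$ maps an atom to twice an atom of the same length and grade. By (15), the total growth is at most $\chi$, which proves the claim.

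Consequently $\xi_t$ is a series of atoms with
$$
\sum_\iota|c_\iota|\chi^{l_\iota+m_\iota}\le C,\qquad\text{uniformly in }t.
\tag{16}
$$

*Step 4: the environment.* Let $\Omega=\lfloor\log n/(20B\log\log n)\rfloor$. Keep the atoms of $\xi_t$ with $l+m\le\Omega$, subtract from their sum its $H$-mean in $u_0$, and call the result $\xi_t^*$. By (14) and (16),
$$
\|\xi_t^*-\xi_t\|_\infty\le C\chi^{-\Omega}.
\tag{17}
$$
Split each factor of each retained atom into its $H$-mean and a centered part. This writes $\xi_t^*$ as a linear combination of products $\prod_{i\in D}\phi_i(u_i)$, where
$$
0\in D\subset\{0,\dots,\Omega\},\qquad\int\phi_i\,dH=0,\qquad\|\phi_i\|_{\mathcal P}\le1/2 .
$$
The absolute values of the coefficients sum to at most $C5^{\Omega+1}(\Omega+1)^{B\Omega}\le n^{1/10}$.

Take the constant $c$ of the theorem so small that $\delta_n\le n^{-1/2}\chi^{\Omega/2}$. Partition the dates into consecutive blocks of length $n_0=\lceil n^{1/10}\rceil$, the last possibly shorter. For a block $\mathcal B$, let $\mathcal B^\circ$ be the block without its first $\Omega$ dates. Let the blocks of external shocks be independent, and let block $\mathcal B$ have density
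$$
1+\delta\sum_{t\in\mathcal B^\circ}\xi_t^*(X_t,\dots,X_{t-\Omega})
\tag{18}
$$
with respect to the product of copies of $H$.

We check that this law comes from an admissible environment. Since $|\delta|n_0n^{1/10}\le1$, and signs can be absorbed into $\phi_0$, (18) is a convex combination of $1$ and of functions $1+\prod_{i\in D}\phi_i(X_{t-i})$. Each such function is the average of $\prod_{i\in D}\{1+z_i\phi_i(X_{t-i})\}$ over the sign vectors $z$ with $\prod z_i=1$. So (18) is a mixture of product laws whose marginals have the form $H+I\phi$, with $\|\phi\|_{\mathcal P}\le1/2$. These marginals have $\mathcal P$-norm at most $3$, and they are at least $H/2$. Moving the base point of the expansion from $q_*$ up to $M$ does not increase the norm. They therefore lie in $\mathcal H_M$ when
$$
M\ge M_0:=\max\{2A,\ 2q_*,\ 3,\ 2/(1-2^{-\tau})\}.
$$

*Step 5: comparing the laws.* Let $P^*$ be the law of $Q$ under $\theta$ and this environment. Put $s_t^*=E_P(\xi_t^*\mid Q)$, which is a function of $Q_1,\dots,Q_t$. As $\xi_t^*$ is centered in $X_t$, the $s_t^*$ are martingale differences under $P$. By (14) and (17), $|s_t^*-s_t|\le C\chi^{-\Omega}$.

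The $X_t$ are conditionally independent given $Q$. Hence the likelihood ratios of $P^*$ and $\tilde P$ with respect to $P$ are the products over blocks of
$$
L_{\mathcal B}^*=1+\delta\sum_{t\in\mathcal B^\circ}s_t^*,\qquad
\tilde L_{\mathcal B}=\prod_{t\in\mathcal B}(1+\delta s_t)=1+\delta\sum_{t\in\mathcal B}s_t+O(\delta^2n_0^2).
$$
These are the conditional likelihood ratios of a block given the earlier blocks, and both lie in $[1/2,2]$. The conditional Kullback–Leibler divergence of a block is at most its chi-square divergence. By orthogonality of martingale differences, it is therefore at most
$$
2E_P\{(\tilde L_{\mathcal B}-L_{\mathcal B}^*)^2\mid\text{earlier blocks}\}\le C\{\delta^2(n_0\chi^{-2\Omega}+\Omega)+\delta^4n_0^4\}.
$$
The chain rule and the bound $|\delta|\le n^{-1/2}\chi^{\Omega/2}$ give
$$
\mathrm{KL}(\tilde P\,\|\,P^*)\le C\{n\delta^2(\chi^{-2\Omega}+\Omega/n_0)+n\delta^4n_0^3\}\longrightarrow0 .
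$$
By Pinsker's inequality, the total variation distance tends to zero.

Finally, take $|\delta|=\delta_n$, with the sign chosen so that $\tilde\theta\in\Theta_k$. An estimator cannot be within less than $\delta_n/2$ of both $\theta$ and $\tilde\theta$. Its two error probabilities under $P^*$ and $\tilde P$ thus sum to at least $1-o(1)$. Since $P^*$ is an average over deterministic environments in $\mathcal H_M$, the last assertion of the theorem follows. ∎
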